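# A Short Convergence Proof for Outer Approximation Algorithms for Unary Programs, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horst and Raber proposed three outer approximation algorithms for unary programs over a polytope and asserted that all accumulation points of the iterates are optimal. We show by examples that this assertion is false for their Algorithms 2 and 3, and we give a short proof of a corrected theorem. For each of the three algorithms, unchanged, every accumulation point of the *least infeasible iterates found so far* is optimal. The conclusion holds for *all* iterates if a step is added which removes a cube around the current iterate from every stored polytope. For the two algorithms with fixed cut directions, it also holds for all iterates without that step, provided the objective is generic. Validity of the cuts follows from the triangle inequality, and the corrected theorem from one pigeonhole argument.

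**Key words:** Unary programs, Outer approximation, Cutting plane methods, Convergence

## 1. Introduction

Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices, let $\mathcal U_n=\{vv^T: v\in\mathbb R^n\}$, and let

$$U(z)=U^0+\sum_{i=1}^d z_iU^i,\qquad U^i\in\mathcal S_n,$$

where $n,d\ge2$. Given $h\in\mathbb R^d$ and a nonempty polytope $P=\{z\in\mathbb R^d:Az\le b\}$, consider the *unary program*

$$\mu^*=\min\{h^Tz:z\in F\},\qquad F=\{z\in P:U(z)\in\mathcal U_n\},\tag{UP}$$

with $\mu^*=\infty$ if $F=\emptyset$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and we assume

$$\|U(z)-U(w)\|\le\|z-w\|\qquad(z,w\in\mathbb R^d).\tag{1.1}$$

This holds if $U^1,\dots,U^d$ are orthonormal for the trace inner product, as in Horst and Raber (1998), because the Frobenius norm dominates the spectral norm. In general, it can be arranged by multiplying $U$ by a small positive number, which leaves $F$ unchanged.

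Ramana (1993) approached (UP) by eigenvalue cuts, without a guarantee of convergence. Horst and Raber (1998) observed that the eigenvalues at an infeasible point determine a ball which misses $F$. Their algorithms branch on the facets of a cube or simplex inscribed in this ball. Their main result (Proposition 5.1 and Corollary 6.1) states that the algorithms stop correctly or generate a sequence all of whose accumulation points solve (UP). The argument uses Weyl's inequalities, recursive coordinates for a regular simplex, computations of facet distances, and a case analysis of subsequences.

That result cannot be proved as printed. Its proof assumes that each accumulation point is approached along a nested sequence of polytopes, whereas infinitely many nodes of a search tree can be pairwise incomparable. Section 5 shows that both statements actually fail. We prove the following instead.

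- For all three algorithms, with no further hypothesis, the conclusion holds for the least infeasible iterates found so far (Proposition 4.1(ii)).
- With one added step, it holds for all iterates (Proposition 4.1(iii)).
- For Algorithm 2 and its regular simplex variant, it holds exactly as printed if $h$ avoids finitely many proper subspaces (Proposition 4.2).

The algorithms and the infeasibility measure are due to Horst and Raber, and their additional linear cut is an intersection cut in the sense of Tuy (1964) and Balas (1971). Bienstock et al. (2020) derive cuts from the distance to $\mathcal U_n$, and Lemma 2.1 below is a standard low-rank approximation argument (cf. Mirsky, 1960). Convergence proofs by separation of iterates go back to Kelley (1960). Counting versions appear in Bertsimas and Cory-Wright (2020) and, for ball cuts, in Göß et al. (2024). These proofs, like Proposition 4.2 of Horst and Raber, require each cut to bind all later iterates. Our proof of Proposition 4.1(iii) is this known argument, and part (ii) adapts it to cuts which bind only descendants. We know of no earlier correction, but have not been able to consult the related dissertation of Raber (1999).

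Section 2 contains two elementary lemmas. Section 3 states the algorithms in a common form and shows that their cuts are valid. Convergence is proved in Section 4. Section 5, on which no proof depends, gives the counterexamples, and Section 6 concludes.

## 2. Preliminaries

With eigenvalues ordered as $\lambda_1\le\dots\le\lambda_n$, set

$$\varepsilon(z)=\max\{-\lambda_1(U(z)),\,\lambda_{n-1}(U(z))\}\ge0.$$

**LEMMA 2.1.** *We have $\varepsilon(z)=\min_v\|U(z)-vv^T\|$. Consequently, $\varepsilon(z)=0$ if and only if $U(z)\in\mathcal U_n$, and*

$$|\varepsilon(z)-\varepsilon(w)|\le\|z-w\|.$$

*Proof.* Let $M=U(z)$ have orthonormal eigenvectors $x_1,\dots,x_n$. For any $v$, we have $x_1^T(vv^T-M)x_1\ge-\lambda_1$. Moreover, the span of $x_{n-1},x_n$ contains a unit vector $x\perp v$, and $x^T(M-vv^T)x\ge\lambda_{n-1}$. Hence $\|M-vv^T\|\ge\varepsilon(z)$. Equality holds for $vv^T=\max\{\lambda_n,0\}\,x_nx_n^T$. The last assertion follows from the triangle inequality and (1.1). □

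A *regular simplex* in an $m$-dimensional Euclidean space $E$ is given by unit vectors $v_0,\dots,v_m$ which span $E$, sum to zero, and satisfy $v_i^Tv_j=-1/m$ for $i\ne j$. For instance, subtract from the unit vectors of $\mathbb R^{m+1}$ their barycenter, and normalize.

**LEMMA 2.2.** *For every $x\in E$ there is an index $j$ with $-m\,v_j^Tx\ge\|x\|$.*

*Proof.* Write $x=\sum t_iv_i$. Since $\sum v_i=0$, we may shift the coefficients so that the smallest one, $t_j$, is zero. Then $-m\,v_j^Tx=\sum t_i\ge\|x\|$. □

## 3. Valid cuts and implementable algorithms

A *node* consists of a nonempty polytope $Q$ and a minimizer of $h^Tz$ over $Q$, called its *point*. The minimum is its *value*. Empty polytopes are always discarded, and all unspecified choices are arbitrary.

**ALGORITHM**

**Initialization:** Start a list with one node for $P$.

**Iteration $k=0,1,\dots$:**

1. If the list is empty, stop. Otherwise, remove a node of least value. Call its polytope $P^k$, its point $z^k$ and its value $\mu^k$, and set $\varepsilon^k=\varepsilon(z^k)$.
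2. If $\varepsilon^k=0$, stop. Otherwise, add the children of the node to the list.

The children are given by one of three rules, fixed throughout the run. In iteration $k$, write

$$Q[p]=\{z\in Q:p^T(z-z^k)\ge\varepsilon^k\}.$$

**Rule I.** Split $P^k$ into the children $P^k[\pm\sqrt d\,e_i]$, $i=1,\dots,d$, where $e_i$ is the $i$-th unit vector.

**Rule II.** Split $P^k$ into the children $P^k[-d\,v_i]$, where $v_0,\dots,v_d$ is a fixed regular simplex in $\mathbb R^d$.

**Rule III** ($d\ge3$). Here the points of nodes are vertices. Each node also carries a set $V$, which consists of its own point unless stated otherwise.

Choose $d$ linearly independent constraints of $P^k$ binding at $z^k$. They define a cone $z^k+\operatorname{cone}(w_1,\dots,w_d)\supset P^k$ with $\|w_i\|=1$. Determine $g$ by $g^Tw_i=1$ for all $i$, and set $\bar P=P^k[g]$. If $\bar P=\emptyset$, there are no children. Otherwise, let $\bar z$ be an optimal vertex of $\bar P$. If

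$$\|\bar z-y\|\ge\frac{\varepsilon(y)}{\sqrt{1+(d-1)^2}}\qquad\text{for all }y\in V,\tag{3.1}$$

the only child is $\bar P$, with point $\bar z$ and set $V\cup\{\bar z\}$. If (3.1) fails, put $\nu=g/\|g\|$, choose a regular simplex $u_0,\dots,u_{d-1}$ in $\nu^\perp$, and split the node into the children

$$\bar P[p_i],\qquad p_i=\nu-(d-1)u_i,\quad i=0,\dots,d-1.$$

**REMARK 3.1.** These are the three algorithms of Horst and Raber (1998). Rule I is their Algorithm 2, whose $\varepsilon^k$ is ours divided by $\sqrt d$. Rule II is the variant following their Proposition 6.1. Rule III is their Algorithm 3: in their notation, $a^k=-\nu$, $A_ke_d=\nu$ and $A_kv_i=u_i$, and their facet inequalities become ours on multiplication by $-(d-1)$. As is needed for Algorithm 3 to be defined, we take its basic system from the current description of $P^k$ and read its subspace $H^k-\{z^k\}$ as $\nu^\perp$.

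The following step is not part of the original algorithms. It is used only where explicitly mentioned.

**Step S.** At the end of iteration $k$, replace every listed polytope $Q$ by new nodes for $Q[\pm\sqrt d\,e_i]$, $i=1,\dots,d$.

**LEMMA 3.1.**

(i) *When a polytope is replaced in one of the rules or in Step S, each of its points in $F$ lies in one of the replacing polytopes.*

(ii) *Every point of a polytope created in iteration $k$ by a split or by Step S has distance at least $\varepsilon^k/d$ from $z^k$.*

*Proof.* (i) Let $w$ be such a point of $F$, and put $x=w-z^k$. Lemma 2.1 gives $\|x\|\ge\varepsilon^k$, so $w$ satisfies every cut whose normal $p$ has $p^Tx\ge\|x\|$. For Rule I and Step S, such a normal exists because $\sqrt d\max_i|x_i|\ge\|x\|$. For Rule II, it exists by Lemma 2.2.

For Rule III, write $x=\sum t_iw_i$ with $t_i\ge0$. Then $g^Tx=\sum t_i\ge\|x\|$. Hence $w\in\bar P$, and $x=s\nu+x'$ with $s\ge0$ and $x'\perp\nu$. In case of a split, Lemma 2.2 applied to $x'$ gives an index $j$ with $p_j^Tx\ge s+\|x'\|\ge\|x\|$.

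(ii) The normals $p$ in question have length $\sqrt d$, $d$ or $\sqrt{1+(d-1)^2}$. Thus $\varepsilon^k\le p^T(z-z^k)\le d\,\|z-z^k\|$. □

## 4. Convergence of the algorithms

Let $y^k$ be a point among $z^0,\dots,z^k$ at which $\varepsilon$ is least.

**PROPOSITION 4.1.** *The following hold under each of Rules I–III.*

(i) *If the algorithm stops at $z^k$, then $z^k$ solves (UP). If it stops with an empty list, then $F=\emptyset$.*

(ii) *If it does not stop, then every accumulation point of $\{y^k\}$ solves (UP), and $\mu^k\uparrow\mu^*<\infty$.*

(iii) *If Step S is added, then (i) remains true, and in an infinite run every accumulation point of $\{z^k\}$ solves (UP).*

*Proof.* By Lemma 3.1(i), the listed polytopes cover $F$ at the start of every iteration. Hence

$$h^Tz^k=\mu^k\le\mu^*,\tag{4.1}$$

and (i) follows, with or without Step S. By (4.1) and Lemma 2.1, any limit of iterates along which $\varepsilon\to0$ is optimal.

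Fix $\delta>0$, and cover $P$ by $N$ sets of diameter less than $\delta/d$, called *cells*.

With Step S, Lemma 3.1(ii) shows that an iterate with $\varepsilon^k\ge\delta$ shares a cell with no later iterate. So there are at most $N$ such iterates. Thus $\varepsilon^k\to0$, which proves (iii).

Without Step S, suppose that $\varepsilon^0,\dots,\varepsilon^k\ge\delta$. The $k+1$ selected nodes form a rooted tree. Consider a path descending from the root. By Lemma 3.1(ii), the points of the split nodes on this path lie in different cells, so there are at most $N$ of them. Breaking the path after each split node leaves at most $N+1$ pieces. By (3.1), the points within one piece also lie in different cells. Hence the path has at most $N(N+1)$ nodes. Since a node has at most $2d$ children,

$$k<(2d)^{N(N+1)}.\tag{4.2}$$

Therefore $\varepsilon(y^k)\to0$, and every accumulation point of $\{y^k\}$ is optimal. One exists because $P$ is compact. Finally, $\mu^k$ is nondecreasing because children lie in their parents, and $h^Ty^k\le\mu^k\le\mu^*$. Hence $\mu^k\uparrow\mu^*$. □

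In particular, the stopping test $\varepsilon^k<\delta$ used in the experiments of Horst and Raber is met at the latest when $k=(2d)^{N(N+1)}$.

**PROPOSITION 4.2.** *Use Rule I or II without Step S. Let $\mathcal N$ consist of the rows of $-A$ and the normals $p$ of the rule, and suppose that $h$ is not a linear combination of fewer than $d$ elements of $\mathcal N$. Then, in an infinite run, every accumulation point of $\{z^k\}$ solves (UP).*

*Proof.* Each $P^j$ is described by inequalities $a^Tz\ge\beta$ with $a\in\mathcal N$. By linear programming duality, $h=\sum t_ia_i$ with $t_i>0$, where the $a_i\in\mathcal N$ are linearly independent normals of constraints binding at $z^j$. By hypothesis, they form a basis. For $z\in P^j$, we obtain

$$h^T(z-z^j)=\sum t_i\,|a_i^T(z-z^j)|\ge\gamma\|z-z^j\|.$$

Here $\gamma>0$ can be chosen independently of $j$, since the middle expression is one of finitely many norms of $z-z^j$.

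For $k\ge1$, let $j(k)$ be the iteration which created the node selected in iteration $k$. An iteration creates at most $2d$ nodes, so $j(k)\to\infty$. Lemmas 2.1 and 3.1(ii) and the convergence of $\{\mu^k\}$ give

$$\varepsilon^k\le\varepsilon^{j(k)}+\|z^k-z^{j(k)}\|\le(d+1)\|z^k-z^{j(k)}\|\le\frac{d+1}{\gamma}\big(\mu^k-\mu^{j(k)}\big)\to0.$$

The assertion follows from (4.1). □

## 5. Examples with infeasible accumulation points

We now show that, under Rules I and III, one cannot replace $y^k$ by $z^k$ in Proposition 4.1(ii). In both examples, $U^1,\dots,U^d$ are orthonormal and $F\neq\emptyset$. Put $\theta=1-1/\sqrt2$.

**EXAMPLE 5.1** (Algorithm 2 of Horst and Raber). *Let $P=[-1,0]\times[-1,1]$, $h=e_1$ and*

$$U(z)=\operatorname{diag}\Big(z_1,\frac{1+z_2}{\sqrt2},\frac{1-z_2}{\sqrt2}\Big).$$

*Every run of Rule I which uses vertex solutions of the linear programs has an infeasible accumulation point.*

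*Proof.* On $P$ we have $\varepsilon(z)=\max\{-z_1,(1-|z_2|)/\sqrt2\}\le1$. Thus $F=\{(0,\pm1)\}$ and $\mu^*=0$. All polytopes generated are boxes.

The optimal vertices of $Q_j=[-\theta^j,0]\times[-1,1]$ are $(-\theta^j,\pm1)$, where $\varepsilon=\theta^j$. So $Q_{j+1}$ is a child of $Q_j$. As $Q_0=P$, the list always contains some $Q_j$. Hence $\mu^k<0$ for all $k$, and the run is infinite. By Proposition 4.1(ii), $\mu^k\to0$. Thus every listed box of negative value is eventually selected, and each negative value is selected only finitely often.

Fix $j$, and consider the last selected box which has $(-\theta^j,0)$ on its left edge. It exists because $Q_j$ is such a box. Its point $z=(-\theta^j,s_j)$ satisfies

$$|s_j|<\varepsilon(z)/\sqrt2\le1/\sqrt2,$$

since otherwise one of the two cuts in the second coordinate would produce another such box. As $j\to\infty$, these iterates accumulate at a point $(0,s)$ with $|s|\le1/\sqrt2$, which is infeasible. □

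**EXAMPLE 5.2** (Algorithm 3 of Horst and Raber). *Let $P=[-\frac1{10},0]\times[0,1]^2$, described with one redundant inequality as below, let $h=0$, and let*

$$U(z)=\operatorname{diag}\big(z_1/\sqrt2,\;z_1/\sqrt2,\;z_2,\;z_3\big).$$

*Some run of Rule III selects the infeasible vertex $\hat z=(0,1,1)$ infinitely often.*

*Proof.* We have $\varepsilon(\hat z)=1$. Since $h=0$, any listed node may be selected, and any vertex may serve as the point of a node. Put

$$t_j=\theta^j/10,\qquad x^j=-t_je_1,\qquad\delta_j=\varepsilon(x^j)=t_j/\sqrt2,$$

so that $x^{j+1}=x^j+\delta_je_1$. Let $c_0=10$, $c_{j+1}=c_j+\sqrt{1+c_j^2}$ and $g_j=(1,c_j,c_j)$.

We construct nodes $Q_j\ni\hat z$ with point $x^j$, described by

$$z_1\le0,\quad0\le z_2,z_3\le1,\quad g_i^T(z-x^i)\ge0,\quad q_i^T(z-x^i)\ge0\qquad(0\le i\le j),$$

where each $q_i$ has first coordinate $1$ and length at most $\sqrt5$. The point $x^j$ is a vertex of any such polytope. Taking $q_0=e_1$ gives the description of $Q_0=P$.

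*The cut.* Select $Q_j$, and use the binding constraints $z_2\ge0$, $z_3\ge0$ and $g_j^T(z-x^j)\ge0$. The edge directions of their cone are $e_1$, $(-c_j,1,0)$ and $(-c_j,0,1)$. Hence $g=g_{j+1}$, and the cut reads $g_{j+1}^T(z-x^{j+1})\ge0$.

*The test.* Write $c=c_{j+1}\ge20$, and let $\beta\in[-2,2]$ be the second coordinate of $q_j$. The point

$$\bar z=x^j+\frac{\delta_j}{c-\beta}(-\beta,1,0)$$

satisfies $\|\bar z-x^j\|<\delta_j/\sqrt5$ and the bounds on the variables. It satisfies the $g_i$-constraints because $c_i\ge\beta$. It satisfies the $q_i$-constraints for $i<j$ because their slack at $x^j$ is $t_i-t_j>\delta_j$. The $q_j$-constraint, the new cut and $z_3\ge0$ are binding at $\bar z$ and linearly independent. So $\bar z$ is a vertex of $\bar P$. With this choice, (3.1) fails for $y=x^j$, and the node is split.

*The children.* Since $0<\nu_1<1/20$, there is a unit vector $u_0\perp\nu$ with first coordinate $(\nu_1-1)/2$. Complete it to a regular simplex in $\nu^\perp$. This choice is allowed in the original algorithm, where the orthonormal basis of $\nu^\perp$ is arbitrary. Then $q_{j+1}:=p_0=\nu-2u_0$ has first coordinate $1$ and length $\sqrt5$. So $Q_{j+1}:=\bar P[p_0]$ has the required description, and we give it the point $x^{j+1}$.

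All three children contain $\hat z$. Indeed, $\hat z\in\bar P$, and from $\hat z-x^j=g/c+(t_j-1/c)e_1$ and $p_i^Tg=\|g\|\ge\sqrt2\,c$ we get

$$p_i^T(\hat z-x^j)\ge\sqrt2-\sqrt5/10>\delta_j.$$

Since $p_0+p_1+p_2=3\nu$, one of $p_1,p_2$ has first coordinate less than $1$. Its child omits $x^{j+1}$ and therefore differs from $Q_{j+1}$. Give that child the point $\hat z$ and select it next. Then select $Q_{j+1}$ and repeat. □

## 6. Conclusion

Lemmas 2.1, 2.2 and 3.1 and one pigeonhole argument show that the three algorithms of Horst and Raber stop correctly or solve (UP) in the limit, provided the least infeasible iterate is taken as the output. The printed claim about all iterates fails for Algorithms 2 and 3, because a region removed from one polytope can survive in infinitely many others. It is restored for all three algorithms by Step S, at the price of more linear programs, and for Rules I and II by a generic objective. We have not determined whether a generic objective suffices under Rule III, or whether Rule II needs that hypothesis.

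## References

Balas, E. (1971), Intersection cuts: a new type of cutting planes for integer programming, *Operations Research* 19: 19–39.

Bertsimas, D. and Cory-Wright, R. (2020), On polyhedral and second-order cone decompositions of semidefinite optimization problems, *Operations Research Letters* 48: 78–85. arXiv:1910.03143.

Bienstock, D., Chen, C. and Muñoz, G. (2020), Outer-product-free sets for polynomial optimization and oracle-based cuts, *Mathematical Programming* 183: 105–148. arXiv:1610.04604.

Göß, A., Martin, A., Pokutta, S. and Sharma, K. (2024), Norm-induced cuts: outer approximation for Lipschitzian constraint functions. arXiv:2403.11546.

Horst, R. and Raber, U. (1998), Convergent outer approximation algorithms for solving unary programs, *J. Global Optimization* 13: 123–149.

Kelley, J.E. (1960), The cutting-plane method for solving convex programs, *J. Soc. Indust. Appl. Math.* 8: 703–712.

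Mirsky, L. (1960), Symmetric gauge functions and unitarily invariant norms, *Quart. J. Math.* 11: 50–59.

Raber, U. (1999), *Nonconvex All-Quadratic Global Optimization Problems: Solution Methods, Application and Related Topics.* Dissertation, University of Trier.

Ramana, M. (1993), *An Algorithmic Analysis of Multiquadratic and Semidefinite Programming Problems.* Ph.D. Thesis, The Johns Hopkins University, Baltimore.

Tuy, H. (1964), Concave programming under linear constraints, *Soviet Mathematics* 5: 1437–1440.
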